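# On the Size of Semidefinite Interpolation Conditions for Linear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact worst-case analysis of optimization methods relies on semidefinite descriptions of operator classes, called interpolation conditions. For symmetric operators with eigenvalues in $k$ disjoint compact intervals, observed on $N$ input-output pairs, the conditions of Bousselmi, Deng, Lu, Glineur and Hendrickx use linear matrix inequalities (LMIs) of total order $3kN$. We study how far this can be reduced. First, we show that for almost every choice of endpoints, the orders $m_i$ of the LMIs in any exact description satisfy $\sum_i\lfloor m_i/N\rfloor^2\ge\sqrt{2k}$. Then, for every choice of intervals, we give explicit conditions with one LMI of order below $(\sqrt{8k}+4)N$. Finally, we show that the necessary inequality is also sufficient, up to absolute constants, when the gaps are polynomially small compared with the intervals. For almost every such spectral set, the least total order is $\Theta(Nk^{1/4})$ and the least number of matrix entries is $\Theta(N^2\sqrt k)$.

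## 1 Introduction

The Performance Estimation Problem (PEP) framework [1, 2] computes the worst-case behavior of an optimization method by semidefinite programming. When the objective involves a linear operator, as in $\min_x g(Mx)$, the program must express that certain vectors are images of others under an operator of a given class.

We consider the class $\mathcal S_S$ of symmetric matrices, of any dimension, with all eigenvalues in a compact set $S$. Unless stated otherwise,
$$S=[a_1,b_1]\cup\dots\cup[a_k,b_k],\qquad a_1<b_1<a_2<\dots<b_k. \tag{1}$$

**Definition 1.1** (Gram cone). $\mathcal G_S^N$ is the set of matrices $\mathrm{Gram}(X\ Y)=(X\ Y)^T(X\ Y)$, where $X$ has $N$ columns and $Y=MX$ for some $M\in\mathcal S_S$.

Interpolation conditions for $\mathcal S_S$ are exact descriptions of this cone. The following two results provide one.

**Theorem 1.1** ([3, Theorem 3.3]). *$\mathrm{Gram}(X\ Y)\in\mathcal G^N_{[\mu,L]}$ if, and only if, $X^TY=Y^TX$ and $(Y-\mu X)^T(LX-Y)\succeq0$.*

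**Theorem 1.2** ([4, Theorem 4.1]). *$\mathcal G^N_{S_1\cup S_2}=\mathcal G^N_{S_1}+\mathcal G^N_{S_2}$ for all $S_1,S_2\subseteq\mathbb R$.*

Each interval thus costs a Gram matrix of order $2N$ and an LMI of order $N$.

**Size of interpolation conditions.** To compare descriptions, we allow arbitrary auxiliary variables and linear equations.

**Definition 1.2** (Lift). A lift of a cone $\mathcal G$ with orders $m_1,\dots,m_q$ is a representation
$$\mathcal G=\pi\big(\mathcal E\cap(\mathbb S^{m_1}_+\times\dots\times\mathbb S^{m_q}_+)\big),$$
where $\mathcal E$ is a linear subspace and $\pi$ is linear. Its total order is $\sum_im_i$ and its number of entries is $\sum_im_i^2$.

For a closed cone, an affine subspace can be homogenized at the price of one block of order $1$. The description above has total order $3kN$ and $5kN^2$ entries. Two questions arise:

1. Must the size of exact conditions grow linearly with $k$?
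2. If not, how small can they be?

Earlier constructions for general $N$ involve matrices whose order is linear in $k$. Dannemüller and Netzer [5, Example 3.12] obtain order $kN$ for the analogous cone over $k$ extreme rays. Jindal and Zalar [6] derive positivity certificates on (1) from a pencil of order $k$ whose eigenvalues sweep $S$.

More is known when $N=1$ and $S$ consists of $k$ points, so that $\mathcal G^1_S$ is the cone over a polygon inscribed in a conic. Such polygons have linear lifts of size $O(\sqrt k)$ [7], and regular polygons have lifts of logarithmic size [8, 9]. Generic polygons need semidefinite lifts of order at least $(2k)^{1/4}$ [10]. These upper bounds do not directly apply to $N\ge2$, where scalar inequalities in general fail to capture matrix positivity on $S$ [6, Theorem B].

**Contributions and outline of the paper.** In Section 2, we prove that if the endpoints of $S$ are algebraically independent, every lift of $\mathcal G_S^N$ satisfies (Theorem 2.2)
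$$\sum_i\lfloor m_i/N\rfloor^2\ge\sqrt{2k}.$$
In Section 3, we give conditions of order below $(\sqrt{8k}+4)N$ for every set (1) (Theorem 3.2). In Section 4, we show that if $S$ has narrow gaps (Definition 4.1), a lift with prescribed orders exists as soon as (Theorem 4.1)
$$\sum_i\lfloor m_i/(50N)\rfloor^2\ge80\sqrt k.$$
For almost every set with narrow gaps, this determines the achievable lists of orders up to absolute constants, for all $N$ and $k\ge2$. For arbitrary gaps, we only place the worst-case exponent of $k$ in the total order between $1/4$ and $1/2$. Section 5 treats singular values and the consequences for PEP.

**Notations and conventions.** We write $[n]=\{1,\dots,n\}$ and $\gamma(s)=(1,s)^T(1,s)$, and $\mathbb S_+^m$ denotes the real positive semidefinite cone. Blocks of order $0$ are omitted. By the spectral theorem,
$$\mathcal G^N_S=\mathrm{cone}\{\gamma(s)\otimes xx^T: s\in S,\ \|x\|=1\}. \tag{2}$$
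The generators form a compact set of positive semidefinite matrices of trace at least $1$, so this cone is closed and pointed. For $G=\begin{pmatrix}G_0&G_1\\G_1&G_2\end{pmatrix}$ with symmetric blocks and $g(t)=\alpha_0+\alpha_1t+\alpha_2t^2$, we set $G[g]=\alpha_0G_0+\alpha_1G_1+\alpha_2G_2$.

## 2 Limitation on the size of interpolation conditions

### 2.1 From $N$ pairs to one pair

We first show that passing to a single pair divides the order of every block by $N$. The use of Ramsey's theorem on the ranges of a lift follows Averkov [11].

**Proposition 2.1** (Division of orders). *If $\mathcal G^N_S$ has a lift with orders $m_i$, then $\mathcal G^1_S$ has a lift with orders $\lfloor m_i/N\rfloor$.*

*Proof.* Let $v_n=(1,n,\dots,n^{N-1})^T$ for $n\in\mathbb N$. Any $N$ of these vectors are independent. For $s\in S$, choose a feasible point $A(s,n)$ of the lift with image $\gamma(s)\otimes v_nv_n^T$. Let $R_i(n)\subseteq\mathbb R^{m_i}$ be the sum, over $s\in S$, of the ranges of the $i$-th blocks of $A(s,n)$.

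Color each set $\{n_1<\dots<n_N\}$ by the array of dimensions
$$e_{il}=\dim\big(R_i(n_1)+\dots+R_i(n_l)\big),\qquad i\in[q],\ 0\le l\le N.$$
There are finitely many colors, so Ramsey's theorem gives an infinite homogeneous set $n_1<n_2<\cdots$. Any $l\le N$ of its elements then give the same dimension $e_{il}$. Hence $e_{il}-e_{i,l-1}$ is the dimension of $R_i(n_N)$ modulo $R_i(n_1)+\dots+R_i(n_{l-1})$. This is nonincreasing in $l$, so $e_{iN}-e_{i,N-1}\le m_i/N$.

Let $W_i=\sum_{l<N}R_i(n_l)$, and let $V_i$ be its orthogonal complement in $W_i+R_i(n_N)$. Then $\dim V_i\le\lfloor m_i/N\rfloor$. Let $\kappa$ compress the $i$-th block to $V_i$, for every $i$. Choose $\omega$ orthogonal to $v_{n_1},\dots,v_{n_{N-1}}$ with $\omega^Tv_{n_N}=1$, and set
$$\pi'(A)=(I_2\otimes\omega)^T\pi(A)(I_2\otimes\omega),\qquad \mathcal E'=\mathrm{span}\{A(s,n_N):s\in S\}.$$
By (2), $\pi'$ maps feasible points into $\mathcal G^1_S$.

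We claim that $\pi'(A)\in\mathcal G_S^1$ whenever $A\in\mathcal E'$ and $\kappa(A)\succeq0$. Take a finite sum $A'$ of points $A(s,n_N)$ whose blocks have ranges $R_i(n_N)$. Take also a finite sum $A''$ of points $A(s,n_l)$, $l<N$, whose blocks have ranges $W_i$. Then $\kappa(A')\succ0$ and $\pi'(A'')=0$. For $\varepsilon>0$, the $i$-th block of $A+\varepsilon A'$ is supported on $W_i\oplus V_i$ and is positive definite on $V_i$. By a Schur complement, $A+\varepsilon A'+\tau A''$ is feasible for large $\tau$. Thus $\pi'(A)+\varepsilon\pi'(A')\in\mathcal G^1_S$, and closedness gives the claim.

Since $\mathcal G_S^1$ is pointed, the claim shows that $\pi'$ vanishes on $\mathcal E'\cap\ker\kappa$. It therefore induces a linear map on $\kappa(\mathcal E')$. This map sends positive semidefinite elements into $\mathcal G^1_S$, and sends $\kappa(A(s,n_N))$ to $\gamma(s)$. Padding the blocks with zeros gives the required lift. ∎

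### 2.2 Main result

Call $S$ *generic* if its $2k$ endpoints are algebraically independent over $\mathbb Q$. This holds for Lebesgue-almost every choice of endpoints. We combine Proposition 2.1 with the transcendence argument of [12, 10].

**Theorem 2.2.** *If $S$ is generic, every lift of $\mathcal G_S^N$ satisfies $\sum_i\lfloor m_i/N\rfloor^2\ge\sqrt{2k}$. In particular, it has at least $N^2\sqrt{2k}$ entries and total order at least $N(2k)^{1/4}$.*

*Proof.* Proposition 2.1 gives a lift of $\mathcal G^1_S$ in an ambient space of dimension $D\le\sum_i\lfloor m_i/N\rfloor^2$. Its subspace has some dimension $e$, and $3\le e\le D$ because $\mathcal G_S^1$ is three-dimensional. As a graph over $e$ coordinates, the subspace is specified by $e(D-e)$ real numbers, and the projection by $3e$ more. These numbers generate a field $F$ of transcendence degree at most $e(D-e+3)\le D^2$.

If $\gamma(s)=\sum_lw_l\gamma(s_l)$ with $w_l>0$, then $\sum_lw_l(s_l-s)^2=0$. Hence $S=\{s:\gamma(s)\in\mathcal G^1_S\}$. By the Tarski–Seidenberg theorem, $S$ is defined by sign conditions on finitely many polynomials of $F[t]$. Each endpoint is a root of a nonzero one, so it is algebraic over $F$. Therefore $2k\le D^2$. ∎

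For the total order alone, the factor $N$ can also be obtained from the additivity of positive semidefinite rank [13]. Proposition 2.1 is what gives the factor $N^2$ in the number of entries.

### 2.3 Structured sets

Some assumption on the endpoints is necessary, as a folding construction in the spirit of [8, 9] shows.

**Proposition 2.3.** *For $k=2^n$, some set (1) has lifts of total order $3N(1+\log_2k)$ for all $N$.*

*Proof.* Let $S_0=[0,1]$ and $S_{n+1}=\{t\ne0:t-1/t\in S_n\}$, so that $S_n$ has $2^n$ intervals. We claim that $G\in\mathcal G^N_{S_{n+1}}$ if, and only if, there are $A,B,C$ with
$$\mathrm{Gram}(B\ \ C)\in\mathcal G^N_{S_n},\qquad G=\mathrm{Gram}(A\ \ B)+\mathrm{Gram}(B\ \ \ A+C).$$
The choice $(A,B,C)=(x^T,tx^T,(t^2-1)x^T)$ gives each generator up to a positive factor. Conversely, after enlarging the ambient space, $C=MB$ with $M\in\mathcal S_{S_n}$. Then $\begin{pmatrix}0&I\\I&M\end{pmatrix}$ belongs to $\mathcal S_{S_{n+1}}$ and maps $\binom AB$ to $\binom B{A+C}$. Each step thus adds one Gram matrix of order $3N$ to the lift of Theorem 1.1. ∎

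## 3 Interpolation conditions for an arbitrary union of intervals

We split the intervals into consecutive groups and form classes containing one interval from each group, as is done for vertices in [7]. Each class is realized by compressions of a diagonal matrix to hyperplanes. All classes share this diagonal matrix, so the costs of the groups and of the classes add up instead of multiplying.

Let $p=\lceil\sqrt{k/2}\,\rceil$ and $r=\lceil k/p\rceil$. Set $\lambda_0=a_1$ and $\lambda_i=b_{\min(ip,k)}$ for $i\in[r]$. These are increasing points of $S$. For $h\in[p]$ and $i\in[r]$, let $[s^-_{hi},s^+_{hi}]$ be the interval of index $\min((i-1)p+h,k)$. It lies in $[\lambda_{i-1},\lambda_i]$. Define $c^\pm_{hi}$ by
$$f_h^\pm(t)=\frac{\prod_{i=1}^r(t-s^\pm_{hi})}{\prod_{i=0}^r(t-\lambda_i)}=\sum_{i=0}^r\frac{c^\pm_{hi}}{t-\lambda_i}.$$
Interlacing gives $c_{hi}^\pm\ge0$, and the behavior at infinity gives $\sum_ic^\pm_{hi}=1$. Put $c_{hi}(\theta)=(1-\theta)c^-_{hi}+\theta c^+_{hi}$.

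**Lemma 3.1.** *A real number $s\notin\{\lambda_0,\dots,\lambda_r\}$ belongs to $S$ if, and only if,*
$$\sum_{i=0}^r\frac{c_{hi}(\theta)}{s-\lambda_i}=0\quad\text{for some }h\in[p],\ \theta\in[0,1]. \tag{3}$$

*Proof.* Outside $[\lambda_0,\lambda_r]$, all nonzero terms have the same sign, so both conditions fail. On $(\lambda_{i-1},\lambda_i)$, the value $f_h^\pm(s)$ is a negative multiple of $s-s^\pm_{hi}$. A convex combination of $f_h^-(s)$ and $f_h^+(s)$ therefore vanishes exactly when $s\in[s^-_{hi},s^+_{hi}]$. ∎

**Theorem 3.2** ($\mathcal S_S$-interpolation conditions). *Let $S$ be any set (1). Then $G\in\mathcal G_S^N$ if, and only if, there are matrices $X_0,\dots,X_r$ and $Z_1^\pm,\dots,Z_p^\pm$, of a common size with $N$ columns, such that, with*
$$W_{hi}=\sqrt{c^-_{hi}}\,Z_h^-+\sqrt{c^+_{hi}}\,Z_h^+,\qquad Y_i=\lambda_iX_i+\sum_{h}W_{hi},$$
*we have*
$$\begin{cases}(Z_h^\sigma)^TZ_{h'}^{\sigma'}=0,&(h,\sigma)\ne(h',\sigma'),\\ \sum_iW_{hi}^TX_i=\sum_iW_{hi}^TY_i=0,&h\in[p],\\ G=\sum_i\mathrm{Gram}(X_i\ Y_i).\end{cases} \tag{4}$$
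*This is a lift with one block of order $(r+1+2p)N<(\sqrt{8k}+4)N$.*

*Proof.* The equations are linear in the Gram matrix of all the $X_i$ and $Z^\pm_h$. The bound on its order follows from $r<\sqrt{2k}+1$ and $2p<\sqrt{2k}+2$.

*(Necessity)* The matrices $G$ satisfying (4) form a convex cone, so it suffices to obtain each $\gamma(s)\otimes xx^T$. If $s=\lambda_i$, take $X_i=x^T$ and all other auxiliary matrices zero. Otherwise, choose $h,\theta$ as in (3). Set
$$Z_h^-=\binom{\sqrt{1-\theta}}0x^T,\qquad Z_h^+=\binom0{\sqrt\theta}x^T,\qquad X_i=\frac{W_{hi}}{s-\lambda_i},$$
and let the other matrices $Z^\pm_{h'}$ be zero. Then $Y_i=sX_i$ and $W_{hi}^TW_{hi}=c_{hi}(\theta)xx^T$. The second line of (4) follows from (3), and the third gives a positive multiple of $\gamma(s)\otimes xx^T$.

*(Sufficiency)* For fixed $i$, the matrices $W_{hi}$ have mutually orthogonal ranges. Write
$$X_i=X_i'+\sum_hW_{hi}E_{hi},\qquad Y_i=\lambda_iX_i'+\sum_hW_{hi}(\lambda_iE_{hi}+I),$$
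with $W_{hi}^TX_i'=0$ for all $h$. Two positive semidefinite matrices can be simultaneously diagonalized by congruence. For each $h$, there are thus linearly independent vectors $(z_{hl})_l$ and numbers $\theta_{hl}\in[0,1]$ with
$$(Z_h^-)^TZ_h^-=\sum_l(1-\theta_{hl})z_{hl}z_{hl}^T,\qquad (Z_h^+)^TZ_h^+=\sum_l\theta_{hl}z_{hl}z_{hl}^T.$$
Consequently $W_{hi}^TW_{hi}=\sum_lc_{hi}(\theta_{hl})z_{hl}z_{hl}^T$.

Let $w^{hl}\in\mathbb R^{r+1}$ be the unit vector with entries $\sqrt{c_{hi}(\theta_{hl})}$. Let $X^{hl}$ have $i$-th row $w^{hl}_iz_{hl}^TE_{hi}$. With $\Lambda=\mathrm{diag}(\lambda_0,\dots,\lambda_r)$, set $Y^{hl}=\Lambda X^{hl}+w^{hl}z_{hl}^T$. The last line of (4) becomes
$$G=\sum_i\gamma(\lambda_i)\otimes X_i'^TX_i'+\sum_{h,l}\mathrm{Gram}(X^{hl}\ Y^{hl}).$$
The first sum belongs to $\mathcal G^N_S$. The second line of (4) reads
$$\sum_lz_{hl}(w^{hl})^TX^{hl}=\sum_lz_{hl}(w^{hl})^TY^{hl}=0.$$
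By independence, the columns of $X^{hl}$ and $Y^{hl}$ are orthogonal to $w=w^{hl}$. Hence $Y^{hl}=MX^{hl}$, where $M$ is the compression of $\Lambda$ to $w^\perp$.

Let $s\notin\{\lambda_0,\dots,\lambda_r\}$ be an eigenvalue of $M$. Its eigenvector is a nonzero multiple of $(\Lambda-sI)^{-1}w$ and is orthogonal to $w$, which is (3). All eigenvalues of $M$ therefore lie in $S$, and $G\in\mathcal G_S^N$. ∎

## 4 Interpolation conditions of optimal size for narrow gaps

Replacing $Y$ by $\alpha Y+\beta X$, with $\alpha\neq0$, maps $\mathcal G_S^N$ linearly onto $\mathcal G^N_{\alpha S+\beta}$. In this section we therefore normalize $a_1=0$ and $b_k=1$. We assume $k\ge2$ and set
$$d=\tfrac12\min_j(b_j-a_j),\qquad\delta=\sum_{j<k}(a_{j+1}-b_j).$$

**Definition 4.1** (Narrow gaps). $S$ has narrow gaps if $\delta<d^{131}$ after this normalization.

This is an open condition on the endpoints. It does not involve $N$, and it can be met with gaps around any prescribed interior points. We have not optimized the constants.

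**Theorem 4.1.** *Let $S$ have narrow gaps. If $\sum_i\lfloor m_i/(50N)\rfloor^2\ge80\sqrt k$, then $\mathcal G_S^N$ has a lift with orders $m_i$. In particular, one LMI of order at most $500Nk^{1/4}$ suffices, and so do $\lceil80\sqrt k\,\rceil$ LMIs of order $50N$.*

The proof has two steps. First, one LMI per gap is sufficient for interpolability once each gap is slightly enlarged on one side. Second, these LMIs have a common small certificate on the right halves of the intervals. Reflection and Theorem 1.2 then restore exactness.

**Lemma 4.2** (Enlarged gaps). *Let $0<\varepsilon\le d$ and $\delta\le d\varepsilon^2$. Set*
$$g_0(t)=(t-\varepsilon)(1-t),\qquad g_j(t)=(t-b_j)(t-a_{j+1}-\varepsilon)\quad(j\in[k-1]).$$
*If $G\succeq0$ has symmetric blocks and $G[g_j]\succeq0$ for $0\le j<k$, then $G\in\mathcal G_S^N$.*

The proof is given in Appendix A.

Let $T=\bigcup_j[\frac{a_j+b_j}2,b_j]$. A function $K$ on $T\times[k-1]$ *factorizes with orders $n_i$* if $K(s,j)=\mathrm{tr}(C_sB_j)$ for positive semidefinite block-diagonal matrices $C_s,B_j$ with these block orders. It has *type $(n,\theta)$* if
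$$K(s,j)=\sum_{h=1}^nu_h(s)v_h(j),\qquad|u_h|\le1,\quad|v_h|\le\theta.$$
The next lemma uses the standard fact that the semidefinite cone contains a ball around the identity.

**Lemma 4.3.** *Let $L$ have type $(n,\theta)$ with $0<n^2\theta\le1$. If $\sum_in_i^2\ge n$, then $1+L$ factorizes with orders $2n_i$.*

*Proof.* A block of order $2n_i$ has at least $n_i^2$ positions above its diagonal. Choose $n$ distinct such positions among all blocks. Let $F_h$ have ones at the $h$-th position and at its transpose, and zeros elsewhere. The matrices
$$C_s=I+n\theta\sum_hu_h(s)F_h,\qquad B_j=\frac1{2n}\sum_h\Big(F_h^2+\frac{v_h(j)}\theta F_h\Big)$$
are positive semidefinite, and $\mathrm{tr}(C_sB_j)=1+L(s,j)$. ∎

We now label the intervals by four digits and change one digit at a time, a device familiar from private information retrieval [14]. Each change involves at most two digits of one of the two labels, so it has rank $O(\sqrt k)$.

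**Lemma 4.4.** *Let $S$ have narrow gaps, let $\varepsilon=d^{65}$, and let $\sum_in_i^2\ge80\sqrt k$. Then $(s,j)\mapsto g_j(s)$ factorizes on $T\times[k-1]$ with orders $20n_i$.*

*Proof.* Set $\rho=\lceil k^{1/4}\rceil$ and $\eta=d^{13}$. We have
$$d\le\tfrac14,\qquad4\le\rho^2\le2k\le1/d,\qquad\sum_in_i^2\ge20\rho^2.$$
Also $\varepsilon_j:=a_{j+1}+\varepsilon-b_j$ lies in $(0,2\eta^5]$.

*(Labels)* To the labels $z\in[\rho]^4$, in lexicographic order, assign sets $T_z$: first the $k$ components of $T$ from left to right, then copies of $\{2\}$. Let $\beta_z=\max T_z$. For $\nu\in[4]$, let $w_{\nu,z}(t)=(t-\ell)(t-\ell')$, where $[\ell,\ell']\subseteq[0,2]$ is the convex hull of all sets whose labels share the first $\nu$ digits of $z$.

Given $(s,j)$, let $x$ be the label with $s\in T_x$, and let $y$ be the $j$-th label, so that $\beta_y=b_j$. Put
$$\psi_\mu=x_\mu-y_\mu,\qquad z^\mu=(y_1,\dots,y_\mu,x_{\mu+1},\dots,x_4),$$
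so that $z^0=x$ and $z^4=y$. For $\mu\in[4]$ and $\mu<\nu\le4$, define
$$K_\mu=\frac{\beta_{z^\mu}-\beta_{z^{\mu-1}}}{\psi_\mu^2},\qquad K_{\mu\nu}=\frac{w_{\nu,z^{\mu-1}}(s)-w_{\nu,z^\mu}(s)}{\psi_\mu^2}.$$
When $\psi_\mu=0$ the numerators vanish, and we set both quantities to zero. Telescoping gives
$$\beta_y-\beta_x=\sum_\mu\psi_\mu^2K_\mu,\qquad w_{\nu,x}(s)-w_{\nu,z^{\nu-1}}(s)=\sum_{\mu<\nu}\psi_\mu^2K_{\mu\nu}. \tag{5}$$

*(Decomposition)* Consider the quadratic polynomial
$$\phi_\nu(t)=\tfrac14(t-b_j)^2+\eta^\nu\psi_\nu^2\big(w_{\nu,z^{\nu-1}}(t)-\tfrac14d^2\big).$$
Its coefficients depend only on $j$ and $x_\nu$. We check that it is nonnegative on $\mathbb R$, which is clear if $\psi_\nu=0$. Otherwise, the labels with prefix $(y_1,\dots,y_{\nu-1},x_\nu)$ all precede $y$ or all follow it. The corresponding hull is then at distance at least $d$ from $b_j$. For $|t-b_j|\le d/2$, this gives $w_{\nu,z^{\nu-1}}(t)\ge d^2/4$. For other $t$, the bound $w_{\nu,z^{\nu-1}}\ge-1$ gives $\phi_\nu(t)\ge d^2/16-2\eta\rho^2\ge0$.

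Since $g_j(s)=(s-b_j)^2+\varepsilon_j(\beta_x-s)+\varepsilon_j(\beta_y-\beta_x)$, equation (5) yields
$$g_j(s)=\varepsilon_j(\beta_x-s)+\sum_{\nu=1}^4\phi_\nu(s)+\sum_{\nu=1}^4\eta^\nu\psi_\nu^2\big(-w_{\nu,x}(s)\big)+\frac{d^2}4\sum_{\mu=1}^4\eta^\mu\psi_\mu^2(1+L_\mu), \tag{6}$$
where
$$L_\mu=\frac4{d^2\eta^\mu}\Big(\varepsilon_jK_\mu+\sum_{\nu>\mu}\eta^\nu\psi_\nu^2K_{\mu\nu}\Big).$$

*(Type of $L_\mu$)* Each of $K_\mu,K_{\mu\nu}$ has the form $\sigma_0+\sigma_1s$ with $|\sigma_0|,|\sigma_1|\le4$. These coefficients depend only on $(y_1,\dots,y_\mu)$ and $(x_\mu,\dots,x_4)$. If $\mu\le2$, expand over the indicators of the at most $\rho^2$ values of the first tuple. If $\mu\ge3$, expand over those of the second. In both cases we obtain type $(2\rho^2,8)$.

The function $\psi_\nu^2=x_\nu^2-2x_\nu y_\nu+y_\nu^2$ has type $(3,2\rho^2)$. Hence $L_\mu$ has type $(n,\theta)=(20\rho^2,\,64\rho^2\eta/d^2)$, and
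$$n^2\theta=25600\,\rho^6d^{11}\le25600\,d^8<1.$$

*(Orders)* By Lemma 4.3, $1+L_\mu$ factorizes with orders $2n_i$. The function $\psi_\mu^2=(y_\mu,-1)\gamma(x_\mu)(y_\mu,-1)^T$ factorizes with order $2$. Taking Kronecker products, the last sum in (6) factorizes with orders $16n_i$.

Since $\beta_x-s\ge0$ and $-w_{\nu,x}(s)\ge0$, the first term and the second sum in (6) need five blocks of order at most $2$. Finally, $\phi_\nu(s)=\mathrm{tr}(\gamma(s)Q)$ for a matrix $Q\succeq0$ depending on $(j,x_\nu)$. It therefore needs $\rho$ blocks of order $2$, one for each value of $x_\nu$.

There are $4\rho+5\le8\rho\le2\sum_in_i$ of these small blocks. Appending at most $2n_i$ of them to the $i$-th block gives orders at most $20n_i$. ∎

We turn this factorization into a lift by the standard argument [15, 5].

*Proof of Theorem 4.1.* Let $n_i=\lfloor m_i/(50N)\rfloor$, and take $\varepsilon,C_s,B_j$ from Lemma 4.4. Let $\mathcal C$ be the cone of matrices $G\succeq0$ with symmetric blocks such that $G[g_0]\succeq0$ and
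$$G[g_j]=\sum_{u,v}(B_j)_{uv}\,\Xi_{uv}\qquad\text{for all }j\in[k-1]$$
for some $\Xi\succeq0$. Here $\Xi$ is block diagonal with orders $20n_iN$, and $\Xi_{uv}$ denotes its $N\times N$ sub-block in position $(u,v)$.

The right-hand sides are positive semidefinite, as one sees by writing $B_j$ as a sum of rank-one matrices. Since $\delta\le d\varepsilon^2$, Lemma 4.2 gives $\mathcal C\subseteq\mathcal G_S^N$. For $s\in T$, the choice $\Xi=C_s\otimes xx^T$ shows that $\gamma(s)\otimes xx^T\in\mathcal C$. Thus
$$\mathcal G_T^N\subseteq\mathcal C\subseteq\mathcal G_S^N.$$
Appending $G$ and $G[g_0]$ to one nonempty block shows that $\mathcal C$ has a lift with orders at most $23n_iN$.

The reflection $t\mapsto1-t$ preserves $d$ and $\delta$. It gives a cone $\mathcal C'$ with the same bounds and $\mathcal G^N_{T'}\subseteq\mathcal C'\subseteq\mathcal G_S^N$, where $T'$ is the union of the left halves. By Theorem 1.2, $\mathcal C+\mathcal C'=\mathcal G_S^N$. This sum has a lift with orders at most $46n_iN\le m_i$. The two particular cases follow by taking $n_1=\lceil9k^{1/4}\rceil$, or all $n_i=1$. ∎

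Together with Theorem 2.2, this gives the optimal sizes.

**Corollary 4.5.** *Let $S$ be generic with narrow gaps. Among lifts of $\mathcal G_S^N$, the least total order is $\Theta(Nk^{1/4})$ and the least number of entries is $\Theta(N^2\sqrt k)$. If all orders must be at most $50N$, the least number of LMIs is $\Theta(\sqrt k)$. All implied constants are absolute.*

## 5 Application to Performance Estimation

Composite problems also involve nonsymmetric operators. For $S\subseteq[0,\infty)$, let $\mathcal P_S^N$ be the cone of pairs $(\mathrm{Gram}(X\ V),\mathrm{Gram}(Y\ U))$ with $Y=MX$ and $V=M^TU$. Here $X$ and $U$ have $N$ columns, and $M$ is square with all singular values in $S$.

**Corollary 5.1.** *Theorem 2.2 holds for $\mathcal P_S^N$. The size bounds of Theorems 3.2 and 4.1 hold for $\mathcal P_S^N$ under the same assumptions on $S$, with $2N$ in place of $N$.*

*Proof.* By the singular value decomposition, $\mathcal P^N_S$ is generated by the data $(X,Y,U,V)=(x^T,sx^T,u^T,su^T)$ with $s\in S$. It is therefore a linear image of $\mathcal G^{2N}_S$, which gives the upper bounds.

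The equation $\|Y-U\|_F^2=0$ is linear in the second Gram matrix. It cuts out the face generated by the data with $u=sx$, for which $\mathrm{Gram}(X\ V)=\gamma(s^2)\otimes xx^T$. A lift of $\mathcal P_S^N$ thus gives a lift of $\mathcal G^N_{\{s^2:\,s\in S\}}$ with the same orders. This set of squares is generic when $S$ is. ∎

Our lifts describe the same cones as those of [4]. They can be substituted in a PEP, for instance for the gradient or Chambolle–Pock method, without changing its value. Theorem 3.2 already lowers the total order for two intervals:

| $k$ | 2 | 8 | 50 | 200 |
|---|---|---|---|---|
| Theorems 1.1 and 1.2 | $6N$ | $24N$ | $150N$ | $600N$ |
| Theorem 3.2 | $5N$ | $9N$ | $21N$ | $41N$ |

These results concern size, and we make no claim about running time. Theorem 3.2 still uses $\Theta(kN^2)$ entries. Theorem 4.1 reduces that number, but its constants make the gain asymptotic. The lower bound applies to exact descriptions of the operator class, and a particular PEP may be solvable with less.

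## 6 Conclusion

Exact interpolation conditions for $k$ spectral intervals never require total order linear in $k$: order $O(N\sqrt k)$ always suffices. Almost every set requires order $\Omega(Nk^{1/4})$ and $\Omega(N^2\sqrt k)$ entries. Both lower bounds are attained when the gaps are narrow, so neither can be raised as a statement about almost all sets.

The following questions remain open:

- Does order $O(Nk^{1/4})$ suffice for arbitrary gaps, uniformly in $N$?
- Can the number of entries be made sublinear in $k$ for arbitrary gaps, uniformly in $N$, with constants useful in computation?

## Appendix A: Proof of Lemma 4.2

For a matrix polynomial $P(t)=P_0+tP_1+t^2P_2$ with Hermitian coefficients, put $\langle P,G\rangle=\sum_i\mathrm{tr}(P_iG_i)$. By (2) and separation, it suffices to prove $\langle P,G\rangle\ge0$ for every real symmetric $P$ with $P\succeq0$ on $S$.

By continuity, we may assume that $P\succ0$ on $S$ and that $\det P$ has $2N$ distinct complex zeros. Indeed, adding a small multiple of $I$ ensures the first property, which is open. The second fails only on a proper algebraic subset, as diagonal examples show.

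*(Factorization)* We use a classical factorization of self-adjoint matrix polynomials (see [16]) and derive the case we need.

At a real zero $z$ of $\det P$, the kernel of $P(z)$ is spanned by a real vector $x$, and $x^TP'(z)x\ne0$ because the zero is simple. Exactly one eigenvalue of $P(t)$ crosses zero there, in the direction given by this sign. Since $P$ has the same inertia near $-\infty$ and $+\infty$, half of the real zeros have negative sign. Select these, together with the zeros in the open upper half-plane. We obtain $N$ zeros $z_i$ with nonzero kernel vectors $x_i$. Set
$$R=(x_1\ \cdots\ x_N),\qquad D=\mathrm{diag}(z_i),\qquad H=R^*P_2R.$$

The identity $x_i^*(P(\bar z_i)-P(z_l))x_l=0$ gives $x_i^*(P_1+(\bar z_i+z_l)P_2)x_l=0$, unless $i=l$ and $z_i$ is real. Hence
$$R^*P_1R+D^*H+HD=-\Gamma, \tag{7}$$
where $\Gamma$ is diagonal, with $\Gamma_{ii}>0$ for real $z_i$ and $\Gamma_{ii}=0$ otherwise. Using $P_0R+P_1RD+P_2RD^2=0$, we obtain for real $t$
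$$R^*P(t)R=(tI-D)^*H(tI-D)-\Gamma(tI-D). \tag{8}$$

The matrix $R$ is invertible. Indeed, if $R\xi=0$, then $H\xi=0$, and (7) gives $\xi^*\Gamma\xi=0$, so $\Gamma\xi=0$. Since $P(0)\succ0$, the matrix $D$ is invertible. Then (8) gives $R^*P(0)RD^{-1}\xi=0$, whence $RD^{-1}\xi=0$. So $\ker R$ is invariant under $D^{-1}$, whose diagonal entries are distinct. A nonzero kernel would contain a coordinate vector, which is impossible since $x_i\ne0$.

It follows from (8) that
$$H+\Gamma(D-tI)^{-1}\succ0\qquad\text{for all }t\in S. \tag{9}$$

*(A positive semidefinite remainder)* From now on, sums run over the real selected zeros, none of which lies in $S$. Put $e_i=a_{j+1}+\varepsilon$ if $z_i\in(b_j,a_{j+1})$, and $e_i=\varepsilon$ if $z_i\notin[0,1]$. With $E_{ii}$ the diagonal matrix units, we claim that
$$\tilde H:=H+\sum_i\frac{\Gamma_{ii}}{z_i-e_i}E_{ii}\succeq0.$$

Fix $\xi\in\mathbb C^N$ and let $w_i=\Gamma_{ii}|\xi_i|^2$. Let $W_j$ be the sum of the $w_i$ with $z_i\in(b_j,a_{j+1})$, let $W=\sum_jW_j$, and set
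$$\varphi(t)=\xi^*H\xi+\sum_{z_i\notin[0,1]}\frac{w_i}{z_i-t}.$$
Then $\xi^*\tilde H\xi\ge\varphi(\varepsilon)-W/\varepsilon$.

Choose $j$ with $W_j/(a_{j+1}-b_j)\ge W/\delta$, and write $a=a_{j+1}\in[2d,1-2d]$. The gaps to the right of $0$, or of $a$, are at distance at least $2d$ from that point. Evaluating (9) at these two points gives
$$\varphi(0)\ge-\frac W{2d},\qquad\varphi(a)\ge\frac W\delta-\frac W{2d}.$$
For $z\notin[0,1]$, the quantities $\frac1{z-\varepsilon}-\frac1z$ and $\frac1{z-a}-\frac1z$ are positive, with ratio
$$\frac\varepsilon a\cdot\frac{z-a}{z-\varepsilon}\ge2d\varepsilon.$$
Using $\delta\le d\varepsilon^2$ and $\varepsilon\le d$, we conclude that
$$\varphi(\varepsilon)\ge(1-2d\varepsilon)\varphi(0)+2d\varepsilon\,\varphi(a)\ge\frac{2d\varepsilon W}\delta-\frac W{2d}\ge\frac W\varepsilon.$$
This proves the claim.

*(Conclusion)* Equation (8) can be rewritten as
$$P(t)=F(t)^*F(t)+\sum_iq_i(t)\,\Gamma_{ii}(R^{-1})^*E_{ii}R^{-1},$$
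where
$$F(t)=\tilde H^{1/2}(tI-D)R^{-1},\qquad q_i(t)=\frac{(t-z_i)(t-e_i)}{e_i-z_i}.$$
Writing $F(t)=F_0+tF_1$, we have $\langle F^*F,G\rangle=\mathrm{tr}\big((F_0\ F_1)G(F_0\ F_1)^*\big)\ge0$.

If $z_i\in(b_j,a_{j+1})$, then $q_i$ is a nonnegative combination of $g_j$ and $(t-e_i)^2$. If $z_i\notin[0,1]$, the affine function $(t-z_i)/(\varepsilon-z_i)$ is positive on $[\varepsilon,1]$, so $q_i$ is a nonnegative combination of $g_0$ and $(t-\varepsilon)^2$. In both cases $G[q_i]\succeq0$. Hence $\langle P,G\rangle\ge0$. ∎

## References

[1] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145 (2014).

[2] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161 (2017).

[3] N. Bousselmi, J. M. Hendrickx, F. Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. *SIAM J. Optim.* 34 (2024).

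[4] N. Bousselmi, Z. Deng, J. Lu, F. Glineur, J. M. Hendrickx. On the convex interpolation for linear operators. arXiv:2511.16360 (2025).

[5] M. Dannemüller, T. Netzer. Lifts of operator systems. arXiv:2508.15348 (2025).

[6] A. Jindal, A. Zalar. Operator Fejér–Riesz theorems with gaps and degree bounds. arXiv:2611.02967 (2026).

[7] M. Kwan, L. Sauermann, Y. Zhao. Extension complexity of low-dimensional polytopes. *Trans. Amer. Math. Soc.* 375 (2022).

[8] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26 (2001).

[9] H. Fawzi, J. Saunderson, P. A. Parrilo. Equivariant semidefinite lifts of regular polygons. *Math. Oper. Res.* 42 (2017).

[10] J. Gouveia, R. Z. Robinson, R. R. Thomas. Worst-case results for positive semidefinite rank. *Math. Program.* 153 (2015).

[11] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3 (2019).

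[12] S. Fiorini, T. Rothvoß, H. R. Tiwary. Extended formulations for polygons. *Discrete Comput. Geom.* 48 (2012).

[13] T. Lee, Z. Wei, R. de Wolf. Some upper and lower bounds on PSD-rank. *Math. Program.* 162 (2017).

[14] B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. *J. ACM* 45 (1998).

[15] J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38 (2013).

[16] I. Gohberg, P. Lancaster, L. Rodman. *Matrix Polynomials.* Academic Press (1982).
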